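\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Minimax Estimation of Wasserstein Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein conditional independence tests take as input the Lipschitz constant $L_p$ of the map $z\mapsto\cL_{X|Z=z}$ in the $p$-Wasserstein metric. We determine, up to logarithmic factors, the minimax rate for estimating $L_p$ from H\"older conditional densities, for every $p\in[1,\infty)$ and in all dimensions. For $p\neq2$, including the even integers, nothing is gained over estimating the derivative of the map itself. For $p=2$ a debiased estimator halves the dimension of $X$ in the rate. We also find the minimax rate for testing a proposed Lipschitz bound when $p<2$. Under smoothness in $z$ alone, we show that uniformly consistent estimation is possible if and only if $p=1$, and we find the rate in that case.
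\end{abstract}
\maketitle

Let $X$ and $Z$ be random variables with values in $[0,1]^d$ and $[0,1]^k$, and let $p\in[1,\infty)$. We wish to learn, from $n$ independent copies of $(X,Z)$, the number
\[
L_p:=\sup_{z\neq z'}\frac{W_p(\cL_{X|Z=z},\cL_{X|Z=z'})}{|z-z'|}.
\]
Here $z,z'$ range over the support of $\cL_Z$, and we use the continuous version of the conditional distribution. If there is none, we set $L_p=\infty$.

This number matters because conditional independence cannot be tested without assumptions \cite{SP}. Warren \cite{W} showed that a bound on $L_p$, with the pair $(X,Y)$ in place of $X$, yields a test of $X\perp\!\!\!\perp Y\mid Z$ with finite-sample guarantees. The bound sets the width of the bins for $Z$. The nearly optimal test of Neykov et al.\ \cite{NWKB} also treats a Wasserstein Lipschitz constant as given. The same quantity arises for Markov chains: if $Z$ and $X$ are consecutive states, then $1-L_1$ is the infimum of Ollivier's coarse Ricci curvature \cite{O}.

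Since $L_p$ is rarely known, Warren proposed a binned plug-in estimator and proved two approximate Lipschitz inequalities for it \cite[Section 3]{W}. Their additive errors are of the same order as the distance between adjacent bins, so they give neither convergence to $L_p$ nor a rate. This leaves open how well $L_p$ can be estimated, whether plugging in is the right approach, and whether the choice of $p$ matters.

We answer these questions. Consistency requires no assumption, but rates require smoothness of some order $\beta>1$. Put
\[
r_0:=n^{-\frac{\beta-1}{2\beta+k}},\qquad
r_1:=n^{-\frac{\beta}{2\beta+k+d}},\qquad
r_2:=n^{-\frac{\beta}{2\beta+k+d/2}}.
\]
Our main result, Theorem \ref{thm:main}, concerns $\beta$-H\"older conditional densities that are bounded below. It says that the minimax risk for $L_p$ is, up to logarithmic factors,
\[
r_0+r_1\quad\text{if }p\neq2,\qquad\qquad r_0+r_2\quad\text{if }p=2.
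\]
The term $r_0$ is the usual rate for the gradient of a scalar regression function \cite{St}. It dominates when $d\le(2\beta+k)/(\beta-1)$, and for $p=2$ it dominates up to twice that dimension. For $p<2$, we also show that a hypothesis $L_p\le L_0$ can be tested at separation $r_0+r_1^p$ and no less. If smoothness is imposed only in $z$, the exceptional exponent is $p=1$ instead: it is the only one for which any uniform rate exists.

Our approach is to write $L_p$ as a maximum of speeds, each a weighted negative Sobolev norm of a $z$-derivative of the density. For $p=2$ the squared speed is quadratic in that derivative and can be debiased. For every other $p$, when $d\ge2$, we exhibit perturbations on which the $p$th power of the speed is not a polynomial, and we hide them by matching moments.

Section \ref{sec:cons} gives a consistent estimator and the speed formula. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:weak} treats conditional distributions without densities, and Section \ref{sec:disc} lists what remains open.

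We know of no earlier minimax result for $L_p$. Rates for the conditional distributions themselves are studied in \cite{PMK}, and testability under continuity assumptions in \cite{BSGM}. The closest work concerns the distance between two fixed measures. Estimating it is nearly as hard as estimating the measures, both without smoothness in high dimension \cite{NR} (see also \cite{KW}) and for smooth densities when $p=1$ \cite{L}. Faster rates for $W_2^2$ under smoothness appear in \cite{MBNW}. Appendix \ref{app:extra} extends the result of \cite{L} to all $p\ne2$. We take moment matching from Lepski, Nemirovski and Spokoiny \cite{LNS}, quadratic debiasing from Bickel and Ritov \cite{BR}, random-sign priors from Ingster \cite{IS}, and laminates and correctors from homogenization theory \cite{JKO}. For the $L^p$ norm of a regression function, \cite{LNS} found that \emph{every} even $p$ is exceptional. That parity effect does not survive here.

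\section{Consistent estimation and the speed formula}\label{sec:cons}

Recall that $W_p^p(\mu,\nu)$ is the least value of $\E|U-V|^p$ over random variables $U\sim\mu$ and $V\sim\nu$. On a compact set, $W_p$ metrizes weak convergence. Write $P$ for the law of $(X,Z)$, $P_n$ for its empirical measure, and $L_p(Q)$ for the Lipschitz constant of a joint law $Q$.

We start by applying Donoho's neighborhood method \cite{D}. Fix $\alpha\in(0,1)$. By the expectation and concentration bounds in \cite{WB}, there are explicit radii $\epsilon_n\to0$, independent of $P$, with $\mathbb P(W_1(P_n,P)>\epsilon_n)\le\alpha/(2n^2)$. Set
\[
\underline L_n:=\inf\{L_p(Q):W_1(Q,P_n)\le\epsilon_n\}.
\]

\begin{prop}\label{prop:cons}
For every $P$, we have $\mathbb P(\underline L_n\le L_p\text{ for all }n)\ge1-\alpha$, and $\underline L_n\to L_p\in[0,\infty]$ almost surely.
\end{prop}

\begin{proof}
A union bound gives the first claim, and Borel--Cantelli gives $\limsup\underline L_n\le L_p$. It remains to show that $Q\mapsto L_p(Q)$ is weakly lower semicontinuous.

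Let $Q_j\to P$, where $Q_j$ has an $\ell$-Lipschitz conditional distribution $z\mapsto\mu^j_z$. The laws of $(Z,\mu^j_Z)$ under $Q_j$ live on the compact space $[0,1]^k\times\mathcal P([0,1]^d)$. Pass to a weak limit $\widetilde Q$. Every point of its support is a limit of points of the approximating supports. Hence any two such points $(z,\mu)$ and $(z',\mu')$ satisfy $W_p(\mu,\mu')\le\ell|z-z'|$. The support of $\widetilde Q$ is therefore the graph of an $\ell$-Lipschitz map on the support of $\cL_Z$. This map disintegrates $P$, because $(z,\mu)\mapsto\int\varphi(x,z)\,d\mu(x)$ is continuous for continuous $\varphi$.
\end{proof}

As noted in \cite{W}, two-sided finite-sample guarantees are impossible in this generality. To obtain them under smoothness, we first express $L_p$ infinitesimally.

Fix $B\ge2$, and let $p'$ be the conjugate exponent of $p$. Given a weight $\rho:[0,1]^d\to[1/B,B]$ and a bounded $g$ with $\int g=0$, define
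\[
\|g\|_{p,\rho}:=\sup\Big\{\int g\psi:\|\nabla\psi\|_{L^{p'}(\rho)}\le1\Big\}.
\]
Call a vector field $m$ a \emph{flux} for $g$ if $\int m\cdot\nabla\psi=\int g\psi$ for all Lipschitz $\psi$. Convex duality gives
\begin{equation}\label{eq:dual}
\|g\|_{p,\rho}^p=\inf_{m\text{ a flux}}\int|m|^p\rho^{1-p}
=\sup_\psi\Big\{p\int g\psi-(p-1)\int\rho|\nabla\psi|^{p'}\Big\}.
\end{equation}
For $p=1$, the last integral is always to be replaced by the constraint $|\nabla\psi|\le1$. We call a maximizer with mean zero a \emph{potential} of $g$. The definition and the Poincar\'e inequality give
\begin{align}
\|g\|_{p,\rho'}&\le(1+C\|\rho-\rho'\|_\infty)\|g\|_{p,\rho},\label{eq:weight}\\
\|g\|_{p,\rho}&\le C2^{-j}\|g\|_{L^p}\quad\text{if $g$ has mean zero on each dyadic cube of side }2^{-j}.\label{eq:poinc}
\end{align}

\begin{lem}\label{lem:speed}
Suppose that $\cL_Z$ has full support, that $\cL_{X|Z=z}$ has a density $\rho(\cdot|z)$ with values in $[1/B,B]$, and that $z\mapsto\rho(\cdot|z)$ is $C^1$ as a map into $L^\infty$. Then
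\[
L_p=\max_{z\in[0,1]^k,\ |\omega|=1}S(z,\omega),\qquad
S(z,\omega):=\|\partial_\omega\rho(\cdot|z)\|_{p,\rho(\cdot|z)},
\]
where $\partial_\omega=\omega\cdot\nabla_z$.
\end{lem}

This follows from the continuity equation; see Appendix \ref{app:lemmas}. We call $S(z,\omega)$ the \emph{speed}.

\begin{defn}
For $\beta>1$, the class $\cH$ consists of the laws for which $Z$ has a density at least $1/B$ on $[0,1]^k$, and the conditional density satisfies $\rho\ge1/B$ and $\|\rho\|_{C^\beta([0,1]^{d+k})}\le B$. The minimax risk over a class $\mathcal C$ is
\[
R_n(p,\mathcal C):=\inf_{\widehat L}\sup_{P\in\mathcal C}\E|\widehat L-L_p|.
\]
\end{defn}

The $C^\beta$ norm controls the derivatives of order less than $\beta$, and the H\"older seminorms of order $\beta-\lceil\beta\rceil+1$ of the highest ones. The density of $Z$ is unknown and need not be smooth.

From now on, $n$ is large, and constants depend only on $p,d,k,\beta,B$ and, where it appears, $L_0$. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le C(\log n)^Cy$. The two-sided versions are $\asymp$ and $\approx$. Note that $r_1^2\le n^{-c}r_2$ for some $c>0$.

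\section{Upper bounds via speed estimation}\label{sec:upper}

Throughout this section, $P\in\cH$. We first reduce the problem to estimating one speed.

\begin{lem}\label{lem:boost}
Let $q\in\{1,p\}$ and $0<a\le1$. Suppose that each $S(z,\omega)^q$ can be estimated with error $\lessapprox n^{-a}$ with probability at least $3/4$, uniformly in $(z,\omega,P)$. Then $L_p^q$ can be estimated with error $\lessapprox n^{-a}$, both with probability at least $1-1/n$ and in expectation.
\end{lem}

\begin{proof}
By \eqref{eq:weight} and \eqref{eq:poinc}, $S$ is bounded and H\"older continuous, uniformly over the class. So the maximum of $S^q$ over a net of size $n^C$ is within $1/n$ of $L_p^q$. Split the sample into $\lceil C'\log n\rceil$ parts, and take the median of the resulting estimates at each net point. By Hoeffding's inequality, all medians are accurate with probability at least $1-1/n$ if $C'$ is large. Return the largest median, clipped to the known range of $L_p^q$.
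\end{proof}

Now fix $(z,\omega)$, and abbreviate $\rho=\rho(\cdot|z)$, $g=\partial_\omega\rho(\cdot|z)$ and $S=S(z,\omega)$. In place of bins we use local polynomial weights, constructed in Appendix \ref{app:lemmas}.

\begin{lem}\label{lem:weights}
Let $n^{-1/(2\beta+k)}\le h\le1$. With probability at least $1-1/n$, there are weights $w_i,w_i'$, determined by $Z_1,\dots,Z_n$, such that
\[
\sum_i(|w_i|+h|w_i'|)\lesssim1,\qquad \max_i(|w_i|+h|w_i'|)\lesssim\frac1{nh^k},
\]
and, whenever $\|f\|_{C^\beta}\le B$,
\[
\Big|\sum_iw_if(Z_i)-f(z)\Big|\lesssim h^\beta,\qquad
\Big|\sum_iw_i'f(Z_i)-\partial_\omega f(z)\Big|\lesssim h^{\beta-1}.
\]
\end{lem}

We use $O(\log n)$ bandwidths and a bounded number of independent subsamples of equal size. We may therefore condition on the $Z_i$ and assume that all the required weights exist.

For $j\ge0$, let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. Let $\Pi_{-1}$ project onto constants, and put $Q_j=\Pi_j-\Pi_{j-1}$. The kernel $Q_j(x,x')$ is $O(2^{jd})$ and vanishes unless $|x-x'|\lesssim2^{-j}$.

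Fine scales in $x$ count for little in the speed, so they can be smoothed more heavily in $z$. Given an accuracy $\delta\in[r_0,1]$, define
\[
\widehat g_\delta:=\sum_{j=0}^J\sum_iw'_{ij}\,Q_j(\cdot,X_i),\qquad
J:=\lfloor\log_2\delta^{-1/\beta}\rfloor,\qquad h_j:=(2^j\delta)^{1/(\beta-1)},
\]
where $w'_{ij}$ are the derivative weights at bandwidth $h_j$. Let $\xi_j$ be the $j$th summand minus its expectation.

The bias of the $j$th summand for $Q_jg$ is $O(2^j\delta)$ in sup norm. Also, $\|g-\Pi_Jg\|_\infty\lesssim2^{-J(\beta-1)}$. Thus \eqref{eq:poinc} yields
\begin{equation}\label{eq:bias}
\|\E\widehat g_\delta-g\|_{p,\rho}\lessapprox\delta.
\end{equation}
The noise is governed by $v_j:=2^{-2j}/(nh_j^{k+2})$. For $0\le j\le J$,
\begin{equation}\label{eq:var}
2^{jd}v_j\le\delta^2\ \text{ if }\delta\ge\max\{r_0,r_1\},\qquad
2^{jd/2}v_j\le\delta^2\ \text{ if }\delta\ge\max\{r_0,r_2\}.
\end{equation}
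Indeed, both left sides are geometric in $j$, so it is enough to check the endpoints. At $2^j=1$ they equal $n^{-1}\delta^{-(k+2)/(\beta-1)}$. At $2^j=\delta^{-1/\beta}$ they equal $n^{-1}\delta^{-(k+d)/\beta}$ and $n^{-1}\delta^{-(k+d/2)/\beta}$, respectively.

\begin{lem}\label{lem:pilot}
There are estimators $\widehat\rho$, with values in $[1/B,B]$, and $\widetilde g$, with mean zero, such that with probability at least $0.95$,
\[
\|\widehat\rho-\rho\|_\infty\lessapprox r_1,\qquad\|\widetilde g-g\|_{p,\rho}\lessapprox r_0+r_1.
\]
\end{lem}

\begin{proof}
Choose $h=2^{-j}\asymp r_1^{1/\beta}$ and consider $\sum_iw_i\Pi_j(\cdot,X_i)$. Its bias is $O(h^\beta)$. On each cube, its coefficients in a fixed rescaled polynomial basis are sums of independent terms. The terms and their total variance are both $O(1/(nh^{k+d}))=O(r_1^2)$. Bernstein's inequality and a union bound give the required accuracy, and clipping gives $\widehat\rho$.

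Take $\widetilde g=\widehat g_\delta$ with $\delta=r_0+r_1$. Put $u_j=2^{jd}/(nh_j^k)$, which is at most $1$ by the same endpoint check. For $q=\max\{p,2\}$, Rosenthal's inequality gives
\[
\E|\xi_j(x)|^q\lesssim h_j^{-q}(u_j^{q/2}+u_j^{q-1})\lesssim h_j^{-q}u_j^{q/2}.
\]
By \eqref{eq:poinc} and \eqref{eq:var}, $\E\|\xi_j\|_{p,\rho}\lesssim(2^{jd}v_j)^{1/2}\le\delta$. Sum over $j$, and use \eqref{eq:bias} and Markov's inequality.
\end{proof}

We also need a standard regularity theorem \cite{DB,T}. Let $1<q<\infty$, let $\rho$ be Lipschitz and bounded between positive constants, and let $g$ be bounded. Then a weak solution of $-\dv(\rho|\nabla\psi|^{q-2}\nabla\psi)=g$ satisfies an interior gradient bound that depends only on these data and on its $W^{1,q}$ norm. For $p>1$, our potential $\psi$ solves this equation with $q=p'$ and Neumann boundary conditions. Reflecting evenly across the faces of the cube, we get
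\begin{equation}\label{eq:reg}
\|\nabla\psi\|_\infty\le C.
\end{equation}

\begin{prop}\label{prop:upper}
For every $p$, the constant $L_p$ can be estimated with error $\lessapprox r_0+r_1$, and its power $L_p^p$ with error $\lessapprox r_0+r_1^{\min\{p,2\}}$. Both bounds hold with probability at least $1-1/n$ and in expectation.
\end{prop}

\begin{proof}
Work on the event of Lemma \ref{lem:pilot}. By \eqref{eq:weight}, the plug-in estimator $\|\widetilde g\|_{p,\widehat\rho}$ of $S$ has error $\lessapprox r_0+r_1$. With Lemma \ref{lem:boost}, this proves the first claim, and the second when $p=1$.

Let $p>1$. Let $G$ be the functional maximized in \eqref{eq:dual}, and let $\widehat G$ be the same functional built from $\widetilde g$ and $\widehat\rho$. Choose $\widehat\psi$ to maximize $\widehat G$ among mean-zero functions with gradient at most $\log n$. By \eqref{eq:reg}, $\psi$ is a competitor. With $t=\|\nabla(\widehat\psi-\psi)\|_{L^{p'}}$, we obtain
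\[
t^{\max\{p',2\}}\lessapprox G(\psi)-G(\widehat\psi)
\le(G-\widehat G)(\psi)-(G-\widehat G)(\widehat\psi)\lessapprox(r_0+r_1)t.
\]
The first inequality uses the optimality of $\psi$ and the uniform convexity of $|y|^{p'}$ on the ball $|y|\le\log n$. It follows that $0\le S^p-G(\widehat\psi)\lessapprox(r_0+r_1)^{\min\{p,2\}}$.

On a fresh subsample, with $h=n^{-1/(2\beta+k)}$, estimate $G(\widehat\psi)$ by
\[
\sum_i\big(p\,w_i'\widehat\psi(X_i)-(p-1)w_i|\nabla\widehat\psi(X_i)|^{p'}\big).
\]
Its bias and standard deviation are $\lessapprox r_0$. Apply Chebyshev's inequality and Lemma \ref{lem:boost}.
\end{proof}

The second bound does not improve the first uniformly, since the $p$th root loses the gain when $L_p$ is small. For $p=2$, a uniform improvement is possible. It requires removing both the quadratic bias in $g$ and the first-order error in the weight.

\begin{prop}\label{prop:two}
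The constant $L_2$ can be estimated with error $\lessapprox r_0+r_2$, with probability at least $1-1/n$ and in expectation.
\end{prop}

\begin{proof}
Put $\delta=r_0+r_2$ and use four subsamples. The first provides $\widehat\rho$ and $\widetilde g$; we condition on it and assume the bounds of Lemma \ref{lem:pilot}. The second and third provide estimators $\widehat g$ and $\widehat g'$ of the form $\widehat g_\delta$, with noise terms $\xi_j$ and $\xi_j'$. Let $\langle\cdot,\cdot\rangle$ be the inner product of the Hilbert norm $\|\cdot\|=\|\cdot\|_{2,\widehat\rho}$.

\emph{The quadratic term.} If $f$ is fixed and has potential $\varphi$ for the weight $\widehat\rho$, then $\langle f,\xi_j\rangle=\int\varphi\xi_j$. By the Poincar\'e inequality,
\[
\E\langle f,\xi_j\rangle^2\le B\|Q_j\varphi\|_{L^2}^2\sum_i(w'_{ij})^2\lesssim v_j\|f\|^2.
\]
So the covariance operator $\Sigma_j$ of $\xi_j$ has norm $O(v_j)$. Its rank is $O(2^{jd})$. By \eqref{eq:var}, its Hilbert--Schmidt norm is $O(\delta^2)$, and the same holds for the covariance $\Sigma'_l$ of $\xi'_l$. Therefore
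\[
\E\langle f,\xi_j\rangle^2\lesssim\delta^2\|f\|^2,\qquad
\E\langle\xi_j,\xi'_l\rangle^2=\operatorname{tr}(\Sigma_j\Sigma'_l)\lesssim\delta^4.
\]
Expand $\langle\widehat g,\widehat g'\rangle$ and use \eqref{eq:bias}. With probability at least $0.95$,
\begin{equation}\label{eq:quad}
\big|\langle\widehat g,\widehat g'\rangle-\|g\|^2\big|\lessapprox S\delta+\delta^2.
\end{equation}

\emph{The weight.} Let $\psi$ be the potential of $g$ for the true weight $\rho$, so that $S^2=\int\rho|\nabla\psi|^2=\int g\psi$. In formula \eqref{eq:dual} for $\|g\|^2$, use the test function $\psi$ and the flux $\rho\nabla\psi$. This gives
\begin{equation}\label{eq:expand}
0\le\|g\|^2-S^2-\int(\rho-\widehat\rho)|\nabla\psi|^2
\le\int\frac{(\rho-\widehat\rho)^2}{\widehat\rho}|\nabla\psi|^2\lessapprox r_1^2S^2\lesssim S\delta.
\end{equation}

Let $\widetilde\psi$ be the potential of $\widetilde g$ for $\widehat\rho$. For every test function $\varphi$,
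\[
\int\widehat\rho\,\nabla(\widetilde\psi-\psi)\cdot\nabla\varphi
=\int(\widetilde g-g)\varphi+\int(\rho-\widehat\rho)\nabla\psi\cdot\nabla\varphi.
\]
Hence $\|\nabla(\widetilde\psi-\psi)\|_{L^2}\lessapprox r_0+r_1\le n^{-c}\delta/r_1$. Define
\[
H:=\min\{|\nabla\widetilde\psi|,\log n\}^2\quad\text{if }\|\nabla\widetilde\psi\|_{L^2}>\delta/r_1,
\qquad H:=0\quad\text{otherwise}.
\]
In the first case, $\|\nabla\widetilde\psi\|_{L^2}\asymp S$, and \eqref{eq:reg} gives $|\sqrt H-|\nabla\psi||\le|\nabla(\widetilde\psi-\psi)|$. In the second case, $S\lesssim\delta/r_1$. In both cases,
\begin{equation}\label{eq:H}
\big\|H-|\nabla\psi|^2\big\|_{L^1}\lessapprox S\delta/r_1,\qquad\|H\|_{L^2}\lessapprox S.
\end{equation}

\emph{The estimator.} Using the fourth subsample and $h=n^{-1/(2\beta+k)}$, set
\[
T:=\langle\widehat g,\widehat g'\rangle-\sum_iw_iH(X_i)+\int\widehat\rho H.
\]
The sum estimates $\int\rho H$ with bias and standard deviation $\lesssim r_0\|H\|_{L^2}\lessapprox S\delta$. Combining this with \eqref{eq:quad}--\eqref{eq:H}, we have $|T-S^2|\lessapprox S\delta+\delta^2$ with overall probability at least $3/4$. On that event,
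\[
|\sqrt{T_+}-S|\le\min\{|T-S^2|/S,\ |T-S^2|^{1/2}\}\lessapprox\delta.
\]
Lemma \ref{lem:boost} completes the proof.
\end{proof}

\begin{rem*}
Applied to the pair $(X,Y)$, these propositions give an upper confidence bound $U$ for the constant $L_{XY}$ of \cite{W}. Coordinate projections are contractions, so $L_X,L_Y\le L_{XY}$. If $U$ is computed from a separate sample, bins of diameter $\varepsilon/(8U)$ therefore meet the requirement of \cite[Theorem 10]{W}, at a cost of $1/n$ in each error probability.
\end{rem*}

\section{Lower bounds via periodic perturbations}\label{sec:lower}

In all our constructions, $Z$ is uniform. Let $z_*$ be the center of $[0,1]^k$. Fix a smooth, compactly supported $\eta$ on $\R^k$ with $\max|\nabla\eta|=\partial_1\eta(0)=1$, and write $\eta_h(z)=\eta((z-z_*)/h)$.

\begin{example}[A sliding bump]\label{ex:bump}
Fix a small, nonzero, smooth function $b$ with mean zero and support in $(1/8,3/8)$. For a smooth $u$ with $|u|\le1/8$, let $\rho(x|z)=1+b(x_1-u(z))$. Then $m=(\partial_\omega u)\,b(x_1-u)\,e_1$ is a flux for $\partial_\omega\rho$. It is optimal, because the function $\psi(x_1)$ with $\psi'=\operatorname{sign}(m_1)|m_1/\rho|^{p-1}$ gives the same value in \eqref{eq:dual}. We may take $\psi=0$ on $\{x_1\ge1/2\}$. Consequently,
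\[
S(z,\omega)=\kappa|\partial_\omega u(z)|,\qquad\kappa^p:=\int|b|^p(1+b)^{1-p}.
\]

For $v\ge0$, the choice $u_v(z)=\frac1{16}\sin(16v(z_1-\frac12))$ gives $L_p=\kappa v$, attained at $(z_*,e_1)$. The choice $u_v+ch^\beta\eta_h$ gives $L_p=\kappa(v+ch^{\beta-1})$. The $\chi^2$ divergence between these two laws is $O(c^2h^{2\beta+k})$. With $h=n^{-1/(2\beta+k)}$ and $c$ small, they cannot be reliably distinguished from $n$ samples, yet their constants differ by order $r_0$.

For $v\le1$ and $b$ small, both laws belong to $\cH$ with room to spare. The same holds for any fixed $v$ if $B$ is large enough.
\end{example}

The terms that involve $d$ come from perturbations that oscillate in $x$. Given vector fields $a_1,a_2,a_3$ on the unit torus $\T^d$, put $a_\theta=\sum_i\theta_ia_i$ for $\theta\in\R^3$, and
\[
F(\theta):=\inf_{\dv y=0}\int_{\T^d}|a_\theta+y|^p
=\sup_\psi\int_{\T^d}\big(p\,a_\theta\cdot\nabla\psi-(p-1)|\nabla\psi|^{p'}\big).
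\]
Here $y$ and $\psi$ are periodic. The function $F$ is the $p$th power of a seminorm. The next lemma is where $p=2$ is singled out.

\begin{lem}\label{lem:nonpoly}
If $p\neq2$ and $d\ge2$, there are smooth odd fields $a_1,a_2,a_3$ for which $F$ is not a polynomial.
\end{lem}

\begin{proof}
If $p$ is not an even integer, take $a_1=\sin(2\pi x_1)e_1$ and $a_2=a_3=0$. Then $F=c|\theta_1|^p$ with $c>0$.

Let $p\ge4$ be even. Put $A(t)=\operatorname{sign}\sin(2\pi t)$. For even $N$, let $F_N$ correspond to
\[
a_1=A(x_1)e_1,\qquad a_2=A(x_2)e_2,\qquad a_3=A(Nx_1)e_1.
\]
We claim that $F_N$ converges pointwise to
\[
\Phi(\theta):=\min_{t\in\R}\tfrac12\big(|m_+|^p+|m_-|^p\big),\qquad
m_\pm:=(\theta_1\pm\theta_3,\ \theta_2\pm t).
\]
The function $\sigma(x_1)=A(x_1)A(Nx_1)$ takes each of the values $\pm1$ half of the time, and has a periodic primitive $\Gamma$ with $|\Gamma|\le1/N$. In the first two coordinates, $a_\theta=(A(x_1)(\theta_1+\sigma\theta_3),A(x_2)\theta_2)$. Let $t$ be the minimizer in $\Phi$.

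For a smooth approximation $\widetilde A$ of $A$, the field
\[
y=t\big(-\Gamma(x_1)\widetilde A'(x_2),\ \sigma(x_1)\widetilde A(x_2)\big)
\]
is divergence-free. Letting $N\to\infty$ and then $\widetilde A\to A$ in $L^p$ gives $\limsup F_N\le\Phi$.

Conversely, the optimality of $t$ says that the vectors $q_\pm=|m_\pm|^{p-2}m_\pm$ have a common second coordinate $q_2$. The field $(A(x_1)q_{\sigma(x_1),1},A(x_2)q_2)$ is a linear combination of $a_1,a_2,a_3$, so it is the gradient of a periodic $\psi$. This $\psi$ satisfies $\int a_\theta\cdot\nabla\psi=\int|\nabla\psi|^{p'}=\Phi(\theta)$. Thus $F_N\ge\Phi$, which proves the claim.

Now fix $m=(\theta_1,\theta_2)\ne0$, and let $\mathsf H$ be the Hessian of $|\cdot|^p$ at $m$. It is positive definite, so the minimizer is $t=O(\theta_3)$ as $\theta_3\to0$. Hence
\[
\Phi(\theta)=|m|^p+\frac{\det\mathsf H}{2\mathsf H_{22}}\theta_3^2+o(\theta_3^2),\qquad
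\frac{\det\mathsf H}{\mathsf H_{22}}=p(p-1)\frac{(\theta_1^2+\theta_2^2)^{p/2}}{\theta_1^2+(p-1)\theta_2^2}.
\]
The denominator vanishes at $(i\sqrt{p-1},1)$ and the numerator does not. So this coefficient is not a polynomial, and neither is $\Phi$.

Homogeneous polynomials of degree $p$ are closed under pointwise limits. Therefore some $F_N$ is not a polynomial. For the same reason, this persists after mollifying its fields with a sufficiently narrow even kernel.
\end{proof}

\begin{lem}\label{lem:moments}
Suppose that $F$ is not a polynomial. For all large $K$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]^3$ with equal moments up to degree $K$, such that $\int F\,d\pi_1-\int F\,d\pi_0\ge K^{-C}$.
\end{lem}

\begin{proof}
Let $E$ be the error of the best uniform approximation to $F$ on $[-1,1]^3$ by a polynomial of degree at most $K$. Put $q=\lfloor p\rfloor+1$. By Markov's inequality for polynomials, the derivatives of order $q$ of the best approximant are $O(K^{2q})$. Its Taylor polynomial of degree $q-1$ at the origin is thus within $E+CK^{2q}t^q$ of $F$ on $[-t,t]^3$.

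By homogeneity, every polynomial of degree at most $q-1$ has error at least $c_Ft^p$ on that cube, where $c_F>0$. Choosing $t^{q-p}=c_F/(2CK^{2q})$ gives $E\ge c_Ft^p/2\ge K^{-C'}$.

By Hahn--Banach, some signed measure of norm one annihilates the polynomials of degree at most $K$ and integrates $F$ to $E$. Normalize its positive and negative parts.
\end{proof}

Transport is nonlocal, so neighboring perturbations interact. We control this by repeating each pattern many times within its own block. Let $a_1,a_2,a_3$ be smooth and odd, and let $M$ be a large integer. Choose a smooth cutoff $\chi$, supported in $(0,M)^d$ and equal to $1$ on $[1,M-1]^d$, with derivatives bounded independently of $M$. Put $\gamma_\theta=-\dv(\chi a_\theta)$.

For $Ms\le1/4$, place $D\asymp(Ms)^{-d}$ disjoint blocks $x^l+(0,Ms)^d$ in the half of the unit cube where $x_1>1/2$. For a small amplitude $\lambda>0$ and parameters $\theta^1,\dots,\theta^D\in[-1,1]^3$, define
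\begin{equation}\label{eq:family}
\rho(x|z)=1+b(x_1-u_v(z))+\lambda\,\eta_h(z)\sum_{l=1}^D\gamma_{\theta^l}\Big(\frac{x-x^l}{s}\Big).
\end{equation}

\begin{lem}\label{lem:blocks}
Let $V=D(Ms)^d\asymp1$. Uniformly in the parameters, the law \eqref{eq:family} satisfies
\[
L_p^p=(\kappa v)^p+V\Big(\frac{\lambda s}{h}\Big)^p
\Big[\frac1D\sum_lF(\theta^l)+O\Big(\frac1M+(p-1)\lambda\Big)\Big].
\]
\end{lem}

\begin{proof}
We first treat $\gamma_\theta$ on $[0,M]^d$ with weight $1$. Choose a field $y$ within $1/M$ of the infimum defining $F(\theta)$. Since $a_\theta$ is odd, convexity lets us take $y$ odd, and hence of mean zero. The antisymmetric periodic matrix field
\[
\Omega_{ij}=\Delta^{-1}(\partial_jy_i-\partial_iy_j)
\]
then satisfies $\sum_j\partial_j\Omega_{ij}=y_i$. It also satisfies $\|\Omega\|_{L^p}\lesssim\|y\|_{L^p}\lesssim1$, because the periodic Green function has an integrable gradient.

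By antisymmetry, $m=\chi a_\theta+\dv(\chi\Omega)$ is a flux for $\gamma_\theta$, supported in the block. It equals $a_\theta+y$ except on $O(M^{d-1})$ unit cubes, on each of which its $L^p$ norm is bounded. So $\int|m|^p\le M^d(F(\theta)+C/M)$.

Next let $\psi$ be a mean-zero periodic maximizer for $F(\theta)$. Its $W^{1,p'}$ norm is bounded. For $p>1$, use the test function $\chi\psi$. For $p=1$, clip $\psi$ between $\pm\operatorname{dist}(x,\partial[0,M]^d)$, which keeps it $1$-Lipschitz. Either function vanishes on the boundary of the block and agrees with $\psi$ outside $O(M^{d-1})$ unit cubes. Its value in \eqref{eq:dual} is therefore at least $M^d(F(\theta)-C/M)$.

Now fix $(z,\omega)$ and put $\tau=\lambda s\,\partial_\omega\eta_h(z)$. On the $l$th block, use the flux $\tau m((x-x^l)/s)$. Use also the test function just constructed, evaluated at $(x-x^l)/s$ and multiplied by $s\operatorname{sign}(\tau)|\tau|^{p-1}$. On $\{x_1<1/2\}$, use the flux and test function of Example \ref{ex:bump}. The supports are disjoint, so the contributions to \eqref{eq:dual} add. The weight on the blocks is $1+O(\lambda)$, and it plays no role when $p=1$. Thus
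\[
S(z,\omega)^p=\kappa^p|\partial_\omega u_v(z)|^p
+|\tau|^pV\Big[\frac1D\sum_lF(\theta^l)+O\Big(\frac1M+(p-1)\lambda\Big)\Big].
\]
Both $|\partial_\omega u_v|$ and $|\tau|$ are maximal at $(z_*,e_1)$, where they equal $v$ and $\lambda s/h$. Apply Lemma \ref{lem:speed}.
\end{proof}

\begin{prop}\label{prop:priors}
Let $p\neq2$ and $d\ge2$. There is a choice of $M\lessapprox1$ with the following property. Suppose that, for a sufficiently small constant $c>0$,
\[
n\lambda^2h^k(Ms)^d\le c,\qquad n^{-1/d}\le s\le n^{-c},\qquad(p-1)\lambda\le n^{-c}.
\]
Then there are numbers $0\le\ell_0<\ell_1\lesssim(\lambda s/h)^p$, independent of $v$, with $\ell_1-\ell_0\gtrapprox(\lambda s/h)^p$, and two priors on the family \eqref{eq:family}, such that:
\begin{enumerate}
\item with probability tending to one, $L_p^p\le(\kappa v)^p+\ell_0$ under the first prior, and $L_p^p\ge(\kappa v)^p+\ell_1$ under the second;
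\item the total variation distance between the two resulting laws of the sample tends to zero.
\end{enumerate}
\end{prop}

\begin{proof}
Take the fields of Lemma \ref{lem:nonpoly} and the measures of Lemma \ref{lem:moments}, with $K=\lceil\log n\rceil$. The two priors draw the $\theta^l$ independently from $\pi_0$ and from $\pi_1$, respectively. Let $\Delta_F=\int F\,d(\pi_1-\pi_0)\gtrapprox1$, and choose $M=\lceil C/\Delta_F\rceil$ with $C$ large.

Since $D$ grows polynomially in $n$, Hoeffding's inequality shows that the bracket in Lemma \ref{lem:blocks} is within $\Delta_F/3$ of $\int F\,d\pi_i$ with probability tending to one. This proves (1).

For (2), we may give the observer a Poisson number of samples with mean $2n$, since this number exceeds $n$ with probability tending to one. The observations over different blocks are then independent, and the remaining observations do not depend on the parameters. Over one block, the intensity is $2n(1+\phi_\theta)$, where $\phi_\theta$ is linear in $\theta$ and
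\[
2n\int\phi_\theta^2\le Cn\lambda^2h^k(Ms)^d\le1.
\]
The likelihood ratios $\Lambda_\theta$ relative to $\theta=0$ satisfy
\begin{equation}\label{eq:LR}
\E_0\Lambda_\theta\Lambda_{\theta'}=\exp\Big(2n\int\phi_\theta\phi_{\theta'}\Big).
\end{equation}
The $j$th term of the exponential series is a polynomial of degree $j$ in $\theta$. Matching moments therefore gives
\[
\E_0\Big(\int\Lambda_\theta\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{j>K}\frac1{j!}\le n^{-4}.
\]
Each block contributes at most $n^{-2}$ to the total variation distance, and $D\le n$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For all $d,k\ge1$, $\beta>1$ and $p\in[1,\infty)$,
\[
R_n(p,\cH)\approx
\begin{cases}
n^{-\frac{\beta-1}{2\beta+k}}+n^{-\frac{\beta}{2\beta+k+d}},&p\neq2,\\[4pt]
n^{-\frac{\beta-1}{2\beta+k}}+n^{-\frac{\beta}{2\beta+k+d/2}},&p=2.
\end{cases}
\]
\end{thm}

\begin{proof}
Propositions \ref{prop:upper} and \ref{prop:two} give the upper bounds. Example \ref{ex:bump} gives the lower bound $r_0$. This suffices when $d=1$, since then $r_0\ge r_1\ge r_2$. For $d\ge2$, use \eqref{eq:family} with $v=0$, $s=h$ and $\lambda=ch^\beta$. If $c$ is small, all these laws lie in $\cH$, whatever the value of $M$.

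For $p\ne2$, take $h=c(nM^d)^{-1/(2\beta+k+d)}$. Proposition \ref{prop:priors} provides two indistinguishable priors whose values of $L_p$ are separated by
\[
\ell_1^{1/p}-\ell_0^{1/p}\ge\frac{\ell_1-\ell_0}{p\,\ell_1^{1-1/p}}\gtrapprox h^\beta\approx r_1.
\]
An estimator with risk below a small multiple of this gap would distinguish them.

For $p=2$, take $a_1=\sin(2\pi x_1)e_1$, $a_2=a_3=0$, and $M$ a large constant. Compare $\theta^l=0$, for which $L_2=0$, with $\theta^l=\pm(1,0,0)$ and independent uniform signs. In the latter case, $L_2\gtrsim h^\beta$ by Lemma \ref{lem:blocks}. By \eqref{eq:LR}, the likelihood ratio of the Poissonized mixture has second moment at most
\[
\cosh(Cnh^{2\beta+k+d})^D\le\exp(C'n^2h^{4\beta+2k+d}).
\]
This is close to one for $h=cn^{-1/(2\beta+k+d/2)}$, which gives the lower bound $r_2$.
\end{proof}

The same construction shows how well a proposed bound on $L_p$ can be checked. Given $L_0>0$, let $\varepsilon_n^*$ be the infimum of the $\varepsilon$ for which some test of $L_p\le L_0$ against $L_p\ge L_0+\varepsilon$ has worst-case Type I and Type II errors, over $\cH$, summing to at most $1/3$.

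\begin{thm}\label{thm:test}
Let $1\le p<2$ and $L_0>0$, and let $B$ be large enough in terms of $L_0,p,d,k,\beta$. Then
\[
\varepsilon_n^*\approx n^{-\frac{\beta-1}{2\beta+k}}+n^{-\frac{p\beta}{2\beta+k+d}}.
\]
\end{thm}

\begin{proof}
Under the alternative, $L_p^p\ge L_0^p+pL_0^{p-1}\varepsilon$. Thresholding the estimator of $L_p^p$ from Proposition \ref{prop:upper} gives the upper bound.

Example \ref{ex:bump} with $v=L_0/\kappa$ gives the lower bound $r_0$, which settles $d=1$. For $d\ge2$, use Proposition \ref{prop:priors} with $h,s,\lambda$ as in the preceding proof, and choose $v$ so that $(\kappa v)^p+\ell_0=L_0^p$. With probability tending to one, the first prior satisfies the null and the second satisfies $L_p-L_0\gtrsim\ell_1-\ell_0\gtrapprox r_1^p$.
\end{proof}

\section{Estimation without densities}\label{sec:weak}

The assumptions of \cite{W} involve no densities, so it is natural to ask for smoothness in $z$ alone. Let $\cW$ be the class of laws for which $Z$ has a density at least $1/B$, and
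\[
\big\|z\mapsto\E[\varphi(X)\mid Z=z]\big\|_{C^\beta}\le B
\]
for every $1$-Lipschitz $\varphi$ with $\int_{[0,1]^d}\varphi\,dx=0$. By Kantorovich duality, this is the analogue of order $\beta$ of the $W_1$-Lipschitz condition.

\begin{thm}\label{thm:weak}
For all $d,k\ge1$ and $\beta>1$,
\[
R_n(1,\cW)\approx n^{-\frac{\beta-1}{k+\beta\max\{d,2\}}}.
\]
For $p>1$, we have $\inf_nR_n(p,\cW)>0$. This remains true if the conditional densities are required to be affine in $z$ and to take values in $[1/2,3/2]$.
\end{thm}

\begin{proof}
\emph{Upper bound for $p=1$.} By duality, $L_1$ is the maximum of
\[
S(z,\omega)=\sup_\varphi\partial_\omega\E[\varphi(X)\mid Z=z],
\]
with $\varphi$ as above. This function is uniformly bounded and H\"older, so the proof of Lemma \ref{lem:boost} applies. Estimate it by $\sup_\varphi\sum_iw_i'\varphi(X_i)$. The bias is $O(h^{\beta-1})$, uniformly in $\varphi$.

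Let $\nu=\sum_iw_i'(\delta_{X_i}-\cL_{X|Z=Z_i})$, and let $\mathcal D_j$ be the dyadic partition of side $2^{-j}$. Telescoping $\varphi$ along these partitions gives
\[
\E\sup_\varphi\Big|\int\varphi\,d\nu\Big|
\lesssim\frac{2^{-J}}h+\sum_{j=1}^J2^{-j}\sum_{Q\in\mathcal D_j}\E|\nu(Q)|
\lesssim\frac1h\Big(2^{-J}+\sum_{j=1}^J\frac{2^{j(d/2-1)}}{\sqrt{nh^k}}\Big).
\]
Put $d'=\max\{d,2\}$. Taking $2^J\asymp(nh^k)^{1/d'}$ and $h=n^{-1/(k+\beta d')}$ yields the stated rate.

\emph{Lower bound for $p=1$.} For $d\le2$, use Example \ref{ex:bump}. For $d>2$, use \eqref{eq:family} with $v=0$, $s=h^\beta$, and $\lambda$ a small constant. Integration by parts shows that the sum over blocks has integral $O(s)$ against every $1$-Lipschitz function. Since $\|\eta_h\|_{C^\beta}\lesssim h^{-\beta}$, these laws lie in $\cW$. Proposition \ref{prop:priors} applies with $h=c(nM^d)^{-1/(k+\beta d)}$, and gives a gap $\gtrapprox h^{\beta-1}$.

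\emph{The case $p>1$.} Divide $[0,1]$ into $N$ equal intervals. Let $\sigma$ equal $1$ on one half of each interval and $-1$ on the other, with the halves chosen independently and uniformly. Compare
\[
\rho_0=1+z_1b(x_1)\qquad\text{and}\qquad\rho_\sigma=\rho_0+\sigma(x_1)/4.
\]
For small $b$ and large $N$, these laws lie in the stated subclass of $\cW$. As in Example \ref{ex:bump}, for either density $\rho$,
\[
S(z,\omega)^p=|\omega_1|^p\int_0^1|m|^p\rho^{1-p}\,dx_1,\qquad m(x_1)=-\int_0^{x_1}b.
\]
As $N\to\infty$, the integral for $\rho_\sigma$ converges, uniformly in $z$ and $\sigma$, to
\[
\frac12\int_0^1|m|^p\big[(\rho_0+\tfrac14)^{1-p}+(\rho_0-\tfrac14)^{1-p}\big]\,dx_1.
\]
The function $t^{1-p}$ is strictly convex, so the two values of $L_p$ differ by at least a fixed positive amount. However, the sample density averaged over $\sigma$ equals the sample density under $\rho_0$ whenever the first coordinates of the $X_i$ fall in distinct intervals. The total variation distance is thus $O(n^2/N)$. Let $N\to\infty$.
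\end{proof}

\section{Discussion}\label{sec:disc}

The guarantees in \cite{W} take the same form for every $p$, but the cost of learning their input does not. With smoothness only in $z$, just $L_1$ can be learned uniformly. With smooth densities in high dimension, $L_2$ is polynomially easier than every other $L_p$. We close with four questions that our results do not settle.

\begin{enumerate}
\item \emph{Unknown smoothness.} The estimators of Sections \ref{sec:upper} and \ref{sec:weak} use $\beta$ and $B$. We have not studied adaptation. One should expect it to be more limited for upper confidence bounds than for point estimates.

\item \emph{Testing a positive threshold when $p\ge2$.} Proposition \ref{prop:upper} gives $\varepsilon_n^*\lessapprox r_0+r_1^2$. By Example \ref{ex:bump}, this is sharp when $r_1^2\le r_0$. In higher dimensions we do not know the exponent. For $p=2$, the analogy with quadratic functionals suggests $r_0+r_2^2$.

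\item \emph{Logarithmic factors.} All our rates are determined only up to powers of $\log n$. For $p\neq2$, closing this gap would probably require polynomial approximation of a nonlocal transport functional.

\item \emph{Moving singular supports.} Proposition \ref{prop:cons} covers every law, including the mutually singular examples in \cite{W}. But even $X=Z$ belongs to neither $\cH$ nor $\cW$. It would be useful to have rates for a class of smoothly moving atoms or surfaces.
\end{enumerate}

\appendix

\section{Proofs of Lemmas \ref{lem:speed} and \ref{lem:weights}}\label{app:lemmas}

We use the following result \cite[Theorem 8.3.1]{AGS}. Let $p>1$. If a weakly continuous curve $\mu_t$ solves $\partial_t\mu_t+\dv(v_t\mu_t)=0$ with $\|v_t\|_{L^p(\mu_t)}$ integrable, then it is absolutely continuous in $W_p$, and its metric derivative is at most $\|v_t\|_{L^p(\mu_t)}$ almost everywhere. Conversely, every absolutely continuous curve has such a field $v_t$ for which equality holds.

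\begin{proof}[Proof of Lemma \ref{lem:speed}]
For $p=1$, Kantorovich duality identifies $W_1$ with the distance given by $\|\cdot\|_{1,1}$. The claim is then the mean value inequality for a $C^1$ map into a normed space, together with the definition of the derivative.

For $p>1$, restrict to a segment $z+t\omega$. The minimizing flux $m_t$ in \eqref{eq:dual} is unique and depends continuously on $t$ in $L^p$, by uniform convexity. Dividing it by the density gives a solution of the continuity equation. So the metric derivative is at most $S(z+t\omega,\omega)$. Conversely, any velocity field multiplied by the density is a flux for almost every $t$, which gives the reverse inequality. Since $S$ is continuous and the cube is convex, the Lipschitz constant is $\max S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Fix points in $(0,1)^k$ at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. Surround them by disjoint small balls, so that any choice of one point from each ball has uniformly bounded Lagrange polynomials. Rescale this configuration into a cube of side $h$ that contains $z$ and lies in $[0,1]^k$.

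By Chernoff's inequality, every ball contains at least $N=\lceil cnh^k\rceil$ of the $Z_i$, except with probability $C\exp(-cnh^k)\le1/n$. Form $N$ disjoint groups with one point from each ball. Average the $N$ interpolation formulas for the value at $z$ to get $w_i$, and those for the derivative $\partial_\omega$ at $z$ to get $w_i'$.

The bounds on the weights follow by scaling. The weights are exact on polynomials of degree less than $\beta$, so Taylor's theorem gives the two bias bounds.
\end{proof}

\section{An additional result}\label{app:extra}

Our lower bound also applies to the distance between two smooth densities. The case $p=1$ is due to Liang \cite{L}.

\begin{cor}
Let $d\ge3$ and $p\ne2$. Consider densities $\rho$ on $[0,1]^d$ with $\rho\ge1/B$ and $\|\rho\|_{C^\beta}\le B$. The minimax risk for estimating the distance $W_p(\rho,1)$ to the uniform density from $n$ samples is $\approx n^{-(\beta+1)/(2\beta+d)}$.
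\end{cor}

\begin{proof}
Niles-Weed and Berthet \cite{NB} estimate $\rho$ itself in $W_p$ at this rate. The triangle inequality gives the upper bound.

For the lower bound, we use the standard comparison
\[
(1-\epsilon)^{1/p'}W_p(\rho,1)\le\|\rho-1\|_{p,1}\le(1+\epsilon)^{1/p'}W_p(\rho,1),\qquad\epsilon=\|\rho-1\|_\infty<1.
\]
For $p=1$ this is Kantorovich duality. For $p>1$, the left inequality follows from the continuity equation along the linear interpolation. The right inequality follows by differentiating the integral of a test function along the $W_p$ geodesic. The densities on that geodesic are at most $1+\epsilon$, by displacement convexity \cite[Proposition 9.3.9]{AGS}.

Take $\rho=1+ch^\beta\sum_l\gamma_{\theta^l}((x-x^l)/h)$. The comparison and the proof of Lemma \ref{lem:blocks} give
\[
W_p^p(\rho,1)=V(ch^{\beta+1})^p\Big[\frac1D\sum_lF(\theta^l)+O(M^{-1}+h^\beta)\Big].
\]
Repeat the proof of Proposition \ref{prop:priors} without the variable $z$. The two priors are indistinguishable for $h=c(nM^d)^{-1/(2\beta+d)}$, and their values of $W_p$ are separated by $\gtrapprox h^{\beta+1}$.
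\end{proof}

\end{document}
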